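# Online Learning of Warm Starts for Tasks Drifting at Different Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to initialize a solver on a sequence of tasks whose solutions follow $k$ unknown moving points of a metric space. Existing guarantees lose at least a factor $k$, because their benchmark is told which point to use. We compare instead with portfolios, which must themselves divide their time among $k$ moving predictions, in arbitrary shares. We give a deterministic method, with no hyper-parameter, whose competitive ratio is $O((\log\log k)^2)$ on every metric space. If following the $j$-th point costs $\ell_j$, the method pays $(\sum_j\sqrt{\ell_j})^2$, up to this factor and $O(\log k)$ cold starts. We show that $(\sum_j\sqrt{\ell_j})^2$ is necessary, whatever the proportions among the $\ell_j$. Against fixed search schedules, and hence in the statistical setting, the same method has a constant ratio.

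## 1 INTRODUCTION

Many solvers finish sooner when they start near the solution. For matching and flow problems, the running time is bounded by a distance between the starting point and the solution [7, 8]. When related tasks arrive in sequence, it is therefore natural to learn the starting point from the tasks already solved. The first guarantees of this kind compared the learner with one fixed prediction [8, 12].

Srinivas and Blum [16] considered tasks coming from $k$ drifting families. Their benchmark moves $k$ predictions over time and pays only for the one nearest to each solution. A learner has to try several predictions, so it must lose a factor $\Omega(k)$.

This factor can be very pessimistic. If one family moves quickly and many others move slowly, a good strategy gives most of its time to the first, and is up to $k$ times faster than one that treats them alike. The question we address is whether a learner can match the best such strategy. It does not know the number of families, their positions or their speeds, and it is never told which family a task came from. To our knowledge, no ratio below $k$ was known for this problem.

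**Contributions.** Our main result is a deterministic method with ratio $O((\log\log k)^2)$ against every portfolio of $k$ moving predictions (Thm. 5). The ratio does not depend on the metric space or on the horizon. It determines the optimal cost for families of individual costs $\ell_1,\dots,\ell_k$ as $(\sum_j\sqrt{\ell_j})^2$, up to the same factor (Prop. 4 and Cor. 6). The factor is a constant for many profiles, including every power law $\ell_j\propto j^{-\alpha}$ with $\alpha\ne2$. It is also a constant against fixed schedules (Thm. 7). We do not know whether it can always be removed.

**Paper Organization.** Sec. 2 gives the setting and Sec. 3 recalls two tools. Sec. 4 introduces a tracker for predictions of equal share. Sec. 5 describes what unequal shares can gain, and Sec. 6 shows how to learn them. Sec. 7 treats the statistical setting and Sec. 8 concludes. Proofs omitted from the main text are in the appendix.

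**Previous Work.** The closest work is [16]. Against its benchmark, it obtains the ratio $O(k^2)$ by a reduction to the $k$-server problem, when $k$ is known and only solver steps are counted. It also obtains $O(k^4\ln^2k)$ for all $k$ at once, with bookkeeping counted. We use the first cost model, and our bookkeeping is polynomial.

With the randomized $k$-server algorithm announced in [14], the same reduction gives $O(k\log^2k)$, and [4] rules out a better ratio for $k$-server. Our benchmark is a weighted $k$-server cost. The deterministic ratio of that problem is doubly exponential [2], so the analogous reduction does not help.

Sets of fixed predictions are learned in [9], and time sharing among heuristics is studied in [15]. Streeter and Golovin [17] obtain a constant ratio against the best fixed schedule. Their method is randomized, and its additive term and running time depend on the number of available actions, which here may be infinite.

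## 2 SETTING

Solutions lie in a metric space $(\mathcal X,d)$ with a default point $o$. In round $t=1,\dots,T$ the learner receives a task with hidden solution $x_t$, which may be chosen adversarially.

**Assumption 1 (Metric Running Time).** When run from $p$ for $r\ge1$ steps, the solver returns $x_t$ if $d(p,x_t)\le r$. The learner can evaluate $d$ on $o$ and on the solutions it has found.

We call such a run a *probe* $(p,r)$, and its cost is $r$. A *schedule* $\sigma$ is a sequence of probes. We write $\mathrm{time}_\sigma(x)$ for the total cost of its probes, up to and including the first with $d(p,x)\le r$. In each round the learner chooses a schedule, pays its time on $x_t$, and observes $x_t$. Its total payment is denoted by $\mathrm{Cost}$. The worst cold start, $R=\max\{1,\max_td(o,x_t)\}$, is not known in advance.

A family of $k$ *trajectories* consists of paths $p_j(0)=o,p_j(1),\dots,p_j(T)$ and a partition $S_1,\dots,S_k$ of the rounds. The hit and movement costs of trajectory $j$ are
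$$h_j=\sum_{t\in S_j}\big(1+d(p_j(t),x_t)\big),\qquad m_j=\sum_{t=1}^Td\big(p_j(t-1),p_j(t)\big).$$
The benchmark of [16] corresponds to $\sum_j(h_j+m_j)$. A *portfolio* also has shares $w_j>0$ with $\sum_jw_j\le1$, and its cost is
$$\sum_{j=1}^k\frac{h_j+m_j}{w_j}.\tag{1}$$
If a fraction $w_j$ of the time goes to a run started at $p_j(t)$, task $t$ is solved within $\min_j(1+d(p_j(t),x_t))/w_j$ steps. So, for the best partition, the hit part of (1) is the running time of the portfolio. The price $1/w_j$ on movement is justified in Sec. 5.

Logarithms are in base 2. A number is *dyadic* if it lies in $\{1,2,4,\dots\}$, and $\rho(x)$ is the least dyadic number that is at least $d(o,x)$. The symbol $\lesssim$ hides universal constants.

## 3 PRELIMINARIES

We use two known techniques. Proofs of the versions we need are in App. A.

**Rounding Fractional Covers.** A *fractional cover* of $E\subseteq\mathcal X$ is a finite family of closed balls, with radii $r_i\ge1$ and weights $y_i\ge0$, such that every point of $E$ lies in balls of total weight at least 1. Its *size* is $\sum_iy_ir_i$. The next fact goes back to Federer [10, §2.10.24]; see also [6].

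**Proposition 1 (Rounding).** From a fractional cover of $E$ of size $s$, one can compute in polynomial time a set of probes of total cost at most $3s$ whose balls cover $E$.

**Combining Base Learners.** Let $A=451$. Before round $t$, a *base learner* specifies a dyadic-valued function $b_t\le\rho$ on $\mathcal X$. For each dyadic $B$, it also supplies a fractional cover of $\{b_t\le B\}$ of size at most $AB$. We combine base learners by the Prod update [5], treating those not yet started as sleeping experts [11].

> **Algorithm 1: Combination of Base Learners**
>
> **Input** Base learners $e$, with priors $u_e^0>0$ of sum at most 1 and thresholds $\tau_e\ge0$. Some threshold is 0, and finitely many lie below any bound.
>
> **Initialize** $u_e=u_e^0$ and $\hat\rho=1$.
>
> **For** $t=1,\dots,T$:
> 1. Call $e$ awake if the cost paid so far is at least $\tau_e$. A learner that wakes is first run on the past solutions. Let $U$ be the total awake weight.
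> 2. For $B=1,2,4,\dots$, until $x_t$ is found: multiply the weights in the $B$-cover of each awake $e$ by $2u_e/U$, take the union, round it by Prop. 1, and run the probes.
> 3. Let $\bar b_t=\sum_{e\text{ awake}}u_eb_t^e(x_t)/U$.
> 4. If $\rho(x_t)>\hat\rho$, set $\hat\rho=\rho(x_t)$ and reset all $u_e$ to $u_e^0$. Otherwise multiply each awake $u_e$ by $1+(\bar b_t-b^e_t(x_t))/(2\hat\rho)$.

**Proposition 2 (Cost Bound for Alg. 1).** For every base learner $e$,
$$\mathrm{Cost}\lesssim\sum_{t=1}^Tb_t^e(x_t)+R\log(2/u_e^0)+\tau_e .$$

## 4 TRACKING PREDICTIONS OF EQUAL SHARE

Our basic component maintains a function $F\ge0$. The value $F(x)$ is the amount that a trajectory located at $x$ can still be charged. A trajectory earns $\gamma$ for each unit of distance it travels, and it also earns a fraction $1/N$ of every charge. The update resembles that of a work function [3], and the uniform increment plays the role of the rent in weighted caching [18].

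> **Algorithm 2: Tracker with Price $\gamma>0$ and Capacity $N\ge1$**
>
> **State** A list of anchors $(z_s,v_s)$, initially just $(o,0)$. Let $F(x)=\min_s\{v_s+\gamma d(z_s,x)\}$.
>
> **Feed$(x,c)$**, allowed when $0<c\le F(x)$: append the anchor $(x,F(x)-c)$, then add $c/N$ to every $v_s$.
>
> **Cover$(B)$:** among the anchors with $v_s\le B$, select a maximal set with pairwise distances greater than $4B/\gamma$. Return the balls of radius $5B/\gamma$ around them.

**Proposition 3 (Guarantees for Alg. 2).**

(i) Cover$(B)$ returns at most $3N$ balls, and their union contains $\{F\le B\}$.

(ii) Suppose the tracker is fed $(x_t,c_t)$ in the rounds $t\in G$. For every path $p$ that starts at $o$ and has length $m$, and every $S\subseteq G$,
$$\sum_{t\in S}c_t\le\gamma m+2\gamma\sum_{t\in S}d(p(t),x_t)+\frac1N\sum_{t\in G}c_t .$$

**Proof Sketch.** An anchor has a small value only if much was recently charged near it. Distant anchors need different charges, and this gives (i). For (ii), follow the nonnegative quantity $F(p(t))$ over time. The full proof is in App. B. ∎

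The same $F$ serves every $B$. For this reason the number of distance scales does not enter our bounds.

## 5 MOTIVATION FOR UNEQUAL SHARES

Let $\ell_j=h_j+m_j$. By the Cauchy–Schwarz inequality, (1) is minimized by $w_j\propto\sqrt{\ell_j}$, and the minimum is
$$Z^2,\qquad\text{where } Z=\sum_{j=1}^k\sqrt{\ell_j}.$$
Equal shares give $k\sum_j\ell_j$, which can be larger by a factor of order $k$.

For example, suppose that every other task comes from a family whose solution advances by $k$ at each visit. The remaining tasks cycle through $k-1$ distant families that do not move. For large $T$ we have $\ell_1\asymp kT$ and $\ell_j\asymp T/k$ for $j>1$. Thus $Z^2\asymp kT$, while $k\sum_j\ell_j\asymp k^2T$. If the families are far enough apart, no other number of equally weighted trajectories does better than order $k^2T$.

The next result shows that $Z^2$ is the right target for every shape of the profile.

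**Proposition 4 (Lower Bound).** Let $v_1,\dots,v_k>0$ sum to 1, and let $\mathcal X=\mathbb R$. There is $R_0$ such that the following holds for all large $\lambda$. For every randomized learner, there is a sequence with $R\le R_0$ that admits trajectories with $h_j+m_j\le\lambda v_j^2$ for all $j$, and on which
$$\mathbb E\,\mathrm{Cost}\ge\frac{\lambda}{64}=\frac1{64}\Big(\sum_j\sqrt{\lambda v_j^2}\Big)^2 .$$

**Proof.** Let $o=0$ and fix $s\ge1/\min_jv_j$. Choose disjoint intervals $I_j\subseteq[0,R_0]$ of lengths $sv_j\ge1$. Draw $T=\lfloor\lambda/(4s)\rfloor$ solutions independently and uniformly from their union, and let $n_j$ be the number falling in $I_j$. For large $\lambda$, the event $\mathcal G$ that $n_j\le2Tv_j$ for all $j$ has probability at least $3/4$.

Let trajectory $j$ go to the midpoint of $I_j$ and stay there. On $\mathcal G$, for large $\lambda$,
$$h_j+m_j\le\tfrac32n_jsv_j+R_0\le\tfrac34\lambda v_j^2+R_0\le\lambda v_j^2 .$$

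Probes of total cost $B$ cover length at most $2B$, so they find $x_t$ with probability at most $2B/s$. The cost of a round, truncated at $s/2$, therefore has mean at least $s/4$. Hence
$$\mathbb E[\mathrm{Cost}\cdot\mathbf 1_{\mathcal G}]\ge Ts/4-Ts/8\ge\lambda/64,$$
and some sequence in $\mathcal G$ has at least this expected cost. ∎

In this construction, trajectory $j$ could instead jump to each solution in $I_j$. For large $s$ the hit part of (1) is then negligible, and its movement part is $O(Ts)$. So the price $1/w_j$ on movement cannot be lowered by more than a constant.

## 6 LEARNING THE SHARES

We say that a share $w$ lies in *band* $a\ge1$ if $2^{-a}<w\le2^{1-a}$. For a portfolio, let $a(j)$ be the band of $w_j$, let $L=\max_ja(j)$, and let $q_a$ be the total share in band $a$.

If each task revealed its band, one tracker per band would suffice. Without this information, every charge must be given to every band. Each tracker then needs a cover of size of order $B$, and a factor $L$ is lost.

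We avoid this loss by giving each band several trackers, with geometrically increasing capacities and decreasing weights. A charge goes to the lightest tracker that can accept it. It reaches a heavy tracker only if the next lighter one already covers the solution. For a solution that was hard to find, this cannot happen in many bands at once.

A *budget vector* of length $L$ is a vector $\pi\in(0,1]^L$ whose entries are multiples of $1/L$, with $\pi_a\ge2^{-a}$ and $\sum_a\pi_a\le3$. There are at most $\binom{3L}{L}\le8^L$ of them.

> **Algorithm 3: Base Learner for a Budget Vector $\pi$**
>
> **Initialize** For $a=1,\dots,L$, set $M_a=1+\lceil\log(1/\pi_a)\rceil$ and $\gamma_a=M_a2^a$. For $i=0,\dots,M_a-1$, create a tracker $F_{a,i}$ with price $\gamma_a$ and capacity $N_{a,i}=10\pi_a2^{a+i}$.
>
> **For** $t=1,\dots,T$:
> 1. Define $Y_B(x)=\sum_{a:\gamma_a\le B}\sum_i2^{-i}\,\mathbf 1[F_{a,i}(x)\le B]$.
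> 2. Let $b_t(x)$ be the least dyadic $B$ with $d(o,x)\le B$ or $Y_B(x)\ge1$.
> 3. The $B$-cover contains the ball of radius $B$ around $o$, with weight 1. For each tracker $(a,i)$ with $\gamma_a\le B$, it also contains the balls of Cover$(B)$, with weight $2^{-i}$.
> 4. Observe $x_t$ and set $c_t=b_t(x_t)/2$.
> 5. For each $a$ with $\gamma_a\le c_t$, let $i(t,a)$ be the largest $i$ with $F_{a,i}(x_t)>c_t$. Feed $(x_t,c_t)$ to that tracker.

*Our method* is Alg. 1 run on the following base learners:

- Alg. 3 for every budget vector of every length $L$, with prior $16^{-L}/2$ and threshold $2^L$;
- Alg. 4 of Sec. 7, with prior $1/2$ and threshold 0.

The method takes no parameter. Only $O(\mathrm{Cost}^3)$ learners are ever awake, and every anchor is $o$ or a past solution. The number of arithmetic operations and distance evaluations is therefore polynomial in $\mathrm{Cost}$.

**Theorem 5 (Bound against Moving Portfolios).** Let Asm. 1 hold. For every sequence of tasks and every portfolio, our method satisfies
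$$\mathrm{Cost}\lesssim\sum_{j=1}^k\frac{\kappa_jh_j+\kappa_j^2m_j}{w_j}+RL+2^L,\qquad\kappa_j=2+\log\min\Big\{L,\frac1{q_{a(j)}}\Big\}.$$

**Proof Sketch.** Take a budget vector with $\pi_a\ge q_a$. Apply Prop. 3(ii) to each trajectory and each tracker of its band. Since $Y_{c_t}(x_t)<1$, the trackers fed in round $t$ have total weight at most 5. The terms with $1/N_{a,i}$ then add up to at most half of the total charge, and can be absorbed. Prop. 2 pays for not knowing $\pi$. The full proof is in App. C. ∎

Replacing each $w_j$ by $\frac12\max\{w_j,1/k\}$ at most doubles (1) and ensures $L\le\log4k$. Thus the ratio against (1) is $O((\log\log4k)^2)$, with an additive term $O(R\log2k+k)$. Optimizing the shares gives the counterpart of Prop. 4.

**Corollary 6 (Bound for Every Profile).** Suppose the tasks admit trajectories with $h_j+m_j\le\ell_j$, where $\ell_j\ge1$. Let $Z=\sum_j\sqrt{\ell_j}$ and $v_j=\sqrt{\ell_j}/Z$. Let $\tilde q_a$ be the sum of the $v_j$ in band $a$, and put
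$$H=\sum_{a:\tilde q_a>0}\tilde q_a\big(1+\log(1/\tilde q_a)\big)^2 .$$
Then
$$\mathrm{Cost}\lesssim\min\{H,(\log\log4k)^2\}\,Z^2+R\log2k .$$

**Proof.** Use the shares $w_j=\frac12\max\{v_j,1/k\}$. Then $\ell_j/w_j\le2Z^2v_j$, $L\le\log4k$ and $2^L\le4k\le4Z^2$. Indices in a common band for $v$ are in a common band for $w$. So, if $v_j$ is in band $a$, then $q_{a(j)}\ge\tilde q_a/2$ and
$$\kappa_j\le\min\{3+\log(1/\tilde q_a),\ 2+\log\log4k\}.$$
Substituting into Thm. 5 gives the claim. ∎

When $H$ is bounded, Prop. 4 and Cor. 6 agree up to a constant and the additive term. This covers $\ell_j\propto j^{-\alpha}$ for every fixed $\alpha\ge0$ other than 2. Indeed, the masses $\tilde q_a$ then decay geometrically away from the first band if $\alpha>2$, and away from the last if $\alpha<2$. For $\alpha>2$ the leading term is $O(\ell_1)$, however many families there are.

Nothing is lost on the benchmark of [16]. Equal shares occupy a single band, so $\kappa_j=2$. Since $R\le\sum_j(h_j+m_j)$, Thm. 5 reduces in this case to $\mathrm{Cost}\lesssim k\sum_j(h_j+m_j)$.

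## 7 STATISTICAL SETTING

When the solutions are i.i.d., the best strategy repeats one schedule. This schedule need not be a portfolio, because its shares may change as the search goes on. Our last base learner competes with all schedules. It uses the weight doubling of Winnow and of online set cover [1, 13], on balls centered at past solutions.

> **Algorithm 4: Base Learner for Fixed Schedules**
>
> **State** For each dyadic $B$, an initially empty list of triples $(z,r,y)$ with dyadic $r\le B$. Let $Y_{B,r}(x)$ be the sum of $y$ over its triples of radius $r$ with $d(z,x)\le2r$. For $r=B2^{-a}$, let $\epsilon_{B,r}=1/((a+1)(a+2))$.
>
> **For** $t=1,\dots,T$:
> 1. Let $b_t(x)$ be the least dyadic $B$ with $d(o,x)\le B$ or $\sum_rY_{B,r}(x)\ge1$.
> 2. The $B$-cover contains the ball of radius $B$ around $o$, with weight 1. For each triple in a list $B'\le B$, it contains the ball of radius $2r$ around $z$, with weight $y$.
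> 3. Observe $x_t$. To each list $B<b_t(x_t)$, add $(x_t,r,Y_{B,r}(x_t)+\epsilon_{B,r})$ for every dyadic $r\le B$.
> 4. While a list $B$ has $\sum yr>32B$, multiply each of its weights $y$ by $1-r/(2B)$.

**Theorem 7 (Constant Ratio against Schedules).** Let Asm. 1 hold. For every sequence of tasks and every schedule $\sigma$ whose probes have $k$ distinct centers, our method satisfies
$$\mathrm{Cost}\lesssim\sum_{t=1}^T\mathrm{time}_\sigma(x_t)+kR\log\log4k .$$

The proof is in App. D.

**Corollary 8 (Optimality for Every Distribution).** Let the $x_t$ be i.i.d. from a law $\mu$ supported within distance $D\ge1$ of $o$. Then
$$\frac{\mathbb E\,\mathrm{Cost}}T\lesssim\inf_\sigma\ \mathbb E_{x\sim\mu}\,\mathrm{time}_\sigma(x)+\frac{D^2\log\log8D}{T}.$$

**Proof.** Keep the probes of $\sigma$ that finish by time $D$, and append $(o,D)$. This at most doubles every time and leaves at most $2D$ centers. Apply Thm. 7 to this schedule and take expectations. ∎

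For comparison, [16, Thm. 3.6] gives $O(k)$ times the $k$-median cost of $\mu$. That quantity bounds the infimum above up to a constant, and can be much larger.

## 8 CONCLUSION

We gave a deterministic method that learns both where to start a solver and how to divide time among the starting points. It competes with every moving portfolio within a factor $O((\log\log k)^2)$, and with every fixed schedule within a constant.

Two questions remain. The first is whether the ratio against moving portfolios is always constant. The simplest undecided profile is $\ell_j\propto j^{-2}$. The second is whether the bookkeeping can be made linear in the number of solver steps.

## APPENDIX

App. A proves the two preliminary results. App. B, C and D prove Prop. 3, Thm. 5 and Thm. 7, respectively.

## A PROOFS OF PROP. 1 AND PROP. 2

**Proof of Prop. 1.** Order the balls by nonincreasing radius. Call two balls adjacent if the distance between their centers is at most the sum of their radii.

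We assign sets $J_i\subseteq[0,1)$ in this order. The part available to ball $i$ is $[0,1)$ minus the sets of the earlier adjacent balls. Let $J_i$ be its leftmost portion of measure $y_i$, or all of it if its measure is smaller. Each $J_i$ is a finite union of half-open intervals, and each step creates at most one new endpoint.

For $\theta\in[0,1)$, select the balls with $\theta\in J_i$. Their total radius, averaged over $\theta$, is at most $s$. We choose the best of the polynomially many distinct selections and triple its radii.

Let $x\in E$. The balls containing $x$ are pairwise adjacent, so their sets are disjoint. If each received its full measure, these sets fill $[0,1)$, and one of the balls is selected. Otherwise some ball $i$ containing $x$ received everything available to it. Then either $i$ is selected or an earlier adjacent ball $i'$ is. In the second case, $x$ is within $2r_i+r_{i'}\le3r_{i'}$ of the center of $i'$. ∎

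**Proof of Prop. 2.** At stage $B$, the combined cover has size at most $2AB$, so its probes cost at most $6AB$. They find $x_t$ if the learners with $b_t^e(x_t)\le B$ hold at least half of the awake weight. Let $B^*$ be the first such stage. More than half of the awake weight has $b_t^e(x_t)\ge B^*$, so $B^*\le2\bar b_t$. The round therefore costs at most $12AB^*\le24A\bar b_t$. Moreover, $\bar b_t\le\rho(x_t)\le2R$.

Fix $e$. The rounds before it wakes cost at most $\tau_e+48AR$. The distinct values of $\hat\rho$ sum to at most $4R$, so the rounds with a reset contribute at most $4R$ to $\sum_t\bar b_t$.

Between resets, the update preserves the total weight, and hence $u_e\le1$. Put $z=(\bar b_t-b_t^e(x_t))/(2\hat\rho)\in[-\frac12,\frac12]$. Then
$$\ln(1+z)\ge z-z^2\ge z-\frac{|z|}2\ge\frac{\bar b_t-3b_t^e(x_t)}{4\hat\rho}.$$
Summing over the rounds between two resets in which $e$ is awake gives
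$$\sum_t\bar b_t\le3\sum_tb_t^e(x_t)+4\hat\rho\ln(1/u_e^0).$$
We conclude by summing over the values of $\hat\rho$. ∎

## B PROOF OF PROP. 3

Number the anchors $0,1,\dots,n$ in order of creation. Let $c_s$ be the charge that created anchor $s$, with $c_0=0$. An anchor is created with a nonnegative value and then receives every increment, including the one from its own charge. Hence
$$v_s\ge(c_s+\dots+c_n)/N\ge0.\tag{2}$$
In particular, $F$ is nonnegative. It is also $\gamma$-Lipschitz.

**(i)** If $F(x)\le B$, some anchor with $v_s\le B$ lies within $B/\gamma$ of $x$. By maximality, that anchor is within $4B/\gamma$ of a selected one. Thus $x$ is covered.

It remains to count the selected anchors. For $s\ge1$, define its parent $s'<s$ as an anchor that attained $F(z_s)$ just before $s$ was created. Both receive the same increments from then on, so at all times
$$v_{s'}+\gamma d(z_s,z_{s'})=v_s+c_s.\tag{3}$$
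From a selected anchor $s_0$, follow the parents $s_1,s_2,\dots$. Stop at the first index $l$ for which $s_l=0$ or $c_{s_0}+\dots+c_{s_l}\ge B$. By (3) and the triangle inequality, every $i\le l$ satisfies
$$v_{s_i}+\gamma d(z_{s_0},z_{s_i})\le v_{s_0}+c_{s_0}+\dots+c_{s_{i-1}}\le2B.$$
So every anchor of this chain has value at most $2B$ and lies within $2B/\gamma$ of $z_{s_0}$. Selected anchors are more than $4B/\gamma$ apart, so their chains are disjoint.

At most one chain contains anchor 0, and each of the others carries charge at least $B$. Applying (2) to the oldest anchor in any of the chains shows that together they carry charge at most $2NB$. There are therefore at most $2N+1\le3N$ chains.

**(ii)** Let $F_t$ be the function after round $t$, so that $F_0(p(0))=0$. By the Lipschitz property,
$$F_{t-1}(p(t))\le F_{t-1}(p(t-1))+\gamma d(p(t-1),p(t)).$$
If $t\notin G$, then $F_t=F_{t-1}$. If $t\in G$, then $F_t\le F_{t-1}+c_t/N$. If $t\in S$, the new anchor gives
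$$\begin{aligned}F_t(p(t))&\le F_{t-1}(x_t)-c_t+\gamma d(p(t),x_t)+c_t/N\\&\le F_{t-1}(p(t))-c_t+2\gamma d(p(t),x_t)+c_t/N.\end{aligned}$$
Sum over $t$ and use $F_T(p(T))\ge0$. ∎

## C PROOF OF THM. 5

**Alg. 3 is a base learner.** We have $N_{a,i}\ge1$, because $\pi_a\ge2^{-a}$, and $b_t\le\rho$ by step 2. Since $Y_B$ is nondecreasing in $B$, Prop. 3(i) shows that step 3 gives a fractional cover of $\{b_t\le B\}$. Its radii are at least 1, and its size is at most
$$B+\sum_a\sum_{i=0}^{M_a-1}2^{-i}\cdot3N_{a,i}\cdot\frac{5B}{\gamma_a}=B+150B\sum_a\pi_a\le451B.$$

**The trackers fed in one round have small total weight.** Suppose $\gamma_a\le c_t$ for some $a$. Then $c_t$ is dyadic and smaller than $b_t(x_t)$, so $Y_{c_t}(x_t)<1$. Tracker $(a,0)$ has weight 1, so $F_{a,0}(x_t)>c_t$. Hence $i=i(t,a)$ exists and the feed is allowed.

If $i=M_a-1$, then $2^{-i}\le\pi_a$. Otherwise $F_{a,i+1}(x_t)\le c_t$, and band $a$ contributes at least $2^{-i-1}$ to $Y_{c_t}(x_t)$. Summing over the bands,
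$$\sum_{a:\gamma_a\le c_t}2^{-i(t,a)}\le\sum_a\pi_a+2Y_{c_t}(x_t)\le5.\tag{4}$$

**Choice of the budget vector.** Given the portfolio, set
$$\pi_a=\frac{\lceil L\max\{q_a,2^{-a}\}\rceil}{L},\qquad a=1,\dots,L.$$
These entries lie in $(0,1]$ and sum to at most 3, so $\pi$ is a budget vector. Since $\pi_a\ge\max\{q_a,1/L\}$, we have
$$M_{a(j)}\le\kappa_j,\qquad\gamma_{a(j)}\le2\kappa_j/w_j.\tag{5}$$
Each share in band $a$ exceeds $2^{-a}$, so the number $k_a$ of trajectories in that band is at most $\pi_a2^a$.

**Bound on the total charge.** Let $C=\sum_tc_t$, and let $C_{a,i}$ be the total charge fed to tracker $(a,i)$. Consider a trajectory $j$ in band $a$. For each $t\in S_j$, either $c_t<\gamma_a$ or $c_t$ is fed to exactly one tracker of band $a$. Apply Prop. 3(ii) to each of these $M_a$ trackers, with the path $p_j$ and the rounds of $S_j$ fed to it. This gives
$$\sum_{t\in S_j}c_t\le2\gamma_ah_j+M_a\gamma_am_j+\sum_i\frac{C_{a,i}}{N_{a,i}}.\tag{6}$$
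The rounds with $c_t<\gamma_a$ are paid for by the term 1 that each round contributes to $h_j$.

We now sum (6) over $j$. By the bound on $k_a$ and by (4), the last terms add up to
$$\sum_{a,i}\frac{k_aC_{a,i}}{10\pi_a2^{a+i}}\le\frac1{10}\sum_{a,i}2^{-i}C_{a,i}=\frac1{10}\sum_tc_t\sum_{a:\gamma_a\le c_t}2^{-i(t,a)}\le\frac C2.$$
Moving this quantity to the left and using (5), we obtain
$$\sum_tb_t(x_t)=2C\le\sum_j\frac{16\kappa_jh_j+8\kappa_j^2m_j}{w_j}.$$
The theorem follows from Prop. 2, with prior $16^{-L}/2$ and threshold $2^L$. ∎

## D PROOF OF THM. 7

By step 4, the $B$-cover of Alg. 4 has size at most $B+\sum_{B'\le B}64B'\le129B$. So Alg. 4 is a base learner.

Fix a dyadic $B$. Call round $t$ a *miss* if $b_t(x_t)>B$, and let $n_B$ be the number of misses. A miss adds total weight less than 2 to list $B$. Each iteration of step 4 on this list removes weight $\sum yr/(2B)>16$. So there are at most $n_B/8$ such iterations.

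Consider the probes of $\sigma$ that finish by time $B$. For each center $p_j$ among them, let $r_j$ be its largest radius, so that $\sum_jr_j\le B$. Let $r_j'$ be the least dyadic number that is at least $\max\{r_j,B/k\}$. Then $r_j'\le B$ and $\sum_jr_j'\le4B$. Also,
$$\epsilon_j:=\epsilon_{B,r_j'}\ge\epsilon:=\frac1{(1+\log k)(2+\log k)}.$$

Let $W_j$ be the total weight of the triples in list $B$ that have radius $r_j'$ and center within $r_j'$ of $p_j$. It increases only at a miss with $d(p_j,x_t)\le r_j'$. At such a miss, the triangle inequality gives $W_j\le Y_{B,r_j'}(x_t)<1$. So $W_j+\epsilon_j$ at least doubles, and it remains at most 3.

An iteration of step 4 multiplies $W_j+\epsilon_j$ by at least $1-r_j'/(2B)\ge2^{-r_j'/B}$. The number of misses within $r_j'$ of $p_j$ is therefore at most
$$\log\frac3\epsilon+\frac{r_j'}B\cdot\frac{n_B}8 .$$
A miss lying in none of these balls has $\mathrm{time}_\sigma(x_t)>B$. Summing over $j$ and rearranging,
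$$n_B\le2\,\#\{t:\mathrm{time}_\sigma(x_t)>B\}+2k\log(3/\epsilon).$$

Misses occur only for $B<R$. Moreover, $b_t(x_t)$ equals 1 plus the sum of the dyadic numbers below it. Hence
$$\sum_tb_t(x_t)=T+\sum_{B<R}Bn_B\le5\sum_t\mathrm{time}_\sigma(x_t)+4kR\log(3/\epsilon).$$
Since $\log(3/\epsilon)\lesssim\log\log4k$, the theorem follows from Prop. 2. ∎
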